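\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}[lem]{Fact}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{thmtwo}{Theorem 2}
\newtheorem*{thmthree}{Theorem 3}
\theoremstyle{definition}
\newtheorem{definition}[lem]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RCS}{\mathrm{RCS}}
\newcommand{\NIP}{N_{\mathrm{IP}}}
\newcommand{\NE}{N_{\mathrm{E}}}
\newcommand{\NL}{N_{\mathrm{E}}^{\mathrm{lin}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{The birthday bound is optimal for exact compression\\ of sparse real vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High dimensional sparse vectors can be compressed by assigning their coordinates to random buckets and summing each bucket, as in the schemes of Kulkarni and Pratap. Suppose that two vectors have at most $\psi$ non-zero entries each. By the birthday calculation, about $\psi^2/\ln(1/\rho)$ buckets preserve their inner product exactly with probability $\rho$. Twice as many preserve their Euclidean distance. Quadratic lower bounds were known for linear or smooth maps that succeed with probability close to one.

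We determine how far these lengths can be improved for exact preservation on vectors with real entries. The two vectors may be compressed by two different, arbitrary maps. For every dimension $d\ge\psi$ and every $0<\rho<1$, the optimal length for either measure is $\Theta(\min\{d,\psi+\psi^2/\ln(1/\rho)\})$. For fixed $\rho$, as $\psi\to\infty$ and $d/\psi^2\to\infty$, it is $(1+o(1))\psi^2/\ln(1/\rho)$. In this limit bucketing is therefore optimal for inner product, including the leading constant. For Euclidean distance it is optimal among linear maps, and non-linear maps save a factor of exactly two.
\end{abstract}

\section{Introduction}
Documents, images and user histories are often stored as vectors with a huge number of coordinates, few of which are non-zero. To compare such objects quickly, one replaces them by shorter vectors with the same similarities. Kulkarni and Pratap~\cite{KP} do this by partitioning the coordinates into $N$ random buckets. Their binary scheme stores the parity of each bucket. Their real-valued compression scheme ($\RCS$) stores a randomly signed sum, as in CountSketch and feature hashing~\cite{CCF,WDL}.

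Their analysis of the binary scheme observes that errors arise only where two active coordinates collide. This gives a compression length quadratic in the sparsity and independent of the dimension. The same observation applies to $\RCS$. They ask whether the bounds of their schemes can be improved. We answer this question for exact preservation of the similarity of two sparse real vectors.

\subsection{Examples of lower bounds for similarity preserving compressions}
\begin{itemize}
\item Larsen and Nelson~\cite{LN} and Alon and Klartag~\cite{AK} proved lower bounds for arbitrary maps that approximately preserve \textbf{all pairwise distances} of a point set. Jain~\cite{Jain} recently matched them in the full range of parameters.
\item Bartal, Fandina and Larsen~\cite{BFL} showed that \textbf{average distortion} $1+\eps$ requires $\Omega(1/\eps^2)$ dimensions, again for arbitrary maps.
\item Silwal, Woodruff and Zhang~\cite{SWZ} studied maps that \textbf{exactly preserve the norms of $99\%$} of a collection of $\psi$-sparse vectors. They proved that $\Omega(\psi^2)$ dimensions are necessary for oblivious linear maps and for a class of smooth maps. This is the closest earlier work.
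\end{itemize}

\subsection{Our focus: exact similarity of sparse real vectors}
A vector is \emph{$\psi$-sparse} if it has at most $\psi$ non-zero entries. We compare bucketing with the following class of schemes.

\begin{definition}\label{def:scheme}
An \emph{inner product scheme} of length $N$ and success probability $\rho$ is a random pair of maps $F,G$ from the $\psi$-sparse vectors of $\R^d$ to $\R^N$ such that, for every fixed pair $u,v$ of such vectors,
\[
\Pr\big[\ip{F(u)}{G(v)}=\ip{u}{v}\big]\ge\rho .
\]
A \emph{distance scheme} is defined in the same way by the event $\|F(u)-G(v)\|=\|u-v\|$. The smallest possible lengths are denoted by $\NIP$ and $\NE$. The smallest length of a distance scheme in which $F=G$ is linear is denoted by $\NL$.
\end{definition}

The maps may be discontinuous, their outputs may have any norm, and the error on failure is unrestricted. Allowing $F\ne G$ covers asymmetric constructions, such as the paddings discussed in~\cite{KP}. In the terminology of Alman and Williams~\cite{AW}, $\NIP$ is the probabilistic rank of the sparse inner product with error $1-\rho$.

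\subsection{Shortcomings of earlier lower bounds}
\begin{itemize}
\item \textbf{Failures.} The theorems of~\cite{LN,AK,BFL} do not allow arbitrary errors on a constant fraction of the pairs. Also, the hard vectors in~\cite{BFL} have $\Theta(1/\eps^2)$ non-zero entries, so that bound is only linear in the sparsity.
\item \textbf{Smoothness.} A discontinuous map can inspect the support of its input and repair the collisions that it sees. Such maps are outside the scope of~\cite{SWZ}, and we show that they do help.
\item \textbf{Success probability.} A bound for $99\%$ success leaves open that a much shorter compression succeeds half of the time. Repetition followed by a majority vote does not give a scheme, because the vote is neither an inner product nor a distance.
\end{itemize}

\subsection{Our contribution}
Throughout the paper we write
\[
K=\ln(1/\rho).
\]
Our first result determines both lengths up to absolute constants, for all parameters.

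\begin{theorem}\label{thm:all}
For all $1\le\psi\le d$ and $0<\rho<1$,
\[
\NE+2\ \ge\ \NIP\ \ge\ \max\Big\{\psi,\ \tfrac1{24}\min\{d,\psi^2/K\}\Big\},
\]
and both $\NIP$ and $\NE$ are at most $\min\{d,\ 2\psi+\lceil2\psi^2/K\rceil\}$.
\end{theorem}

For example, when $d$ is large, a small failure probability $\delta$ costs $\Theta(\psi^2/\delta)$ coordinates. At the other extreme, a scheme of length $\psi^{1.9}$ has success probability $\exp(-\Omega(\psi^{0.1}))$.

\subsubsection{For inner product}
Our main result identifies the leading constant.

\begin{theorem}\label{thm:ip}
Fix $0<\rho<1$, and let $\psi\to\infty$ with $d/\psi^2\to\infty$. Then $\NIP=(1+o(1))\,\psi^2/K$, and $\RCS$ attains this bound.
\end{theorem}

\begin{rem}
The lower bounds on $\NIP$ hold, with the same proofs, when $\R$ is replaced by any infinite field.
\end{rem}

\subsubsection{For Euclidean distance}
A collision inside the support of one vector changes its norm, so $\RCS$ pays more for distances than for inner products. However, the encoder can see such collisions. Our \emph{overflow scheme} moves the colliding coordinates to a second, much smaller table.

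\begin{theorem}\label{thm:dist}
Fix $0<\rho<1$, and let $\psi\to\infty$ with $d/\psi^2\to\infty$. Then
\[
\NL=(2+o(1))\,\psi^2/K\qquad\text{and}\qquad \NE=(1+o(1))\,\psi^2/K .
\]
The first bound is attained by $\RCS$, and the second by the overflow scheme, which has $F=G$.
\end{theorem}

\begin{rem}\label{rem:binary}
With sums taken modulo $2$, the overflow scheme maps binary vectors to binary vectors. It then preserves Hamming distance and inner product together, at the same length and success probability. Our lower bounds do \emph{not} cover schemes required to work only on binary inputs, and Theorem~\ref{thm:all} is false for them. Guessing the inner product gives a real-valued scheme with $N=1$ and $\rho=1/(\psi+1)$.
\end{rem}

\subsection{Comparison with previous work}
For exact Euclidean distances, we remove the linearity or smoothness assumed in~\cite{SWZ}, allow every success probability, and find the leading constant. The guarantee must concern pairs, since a non-linear map can store a single norm in one coordinate. The results of~\cite{SWZ} also treat other $\ell_p$ norms and smooth decoders, which ours do not.

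Several ingredients of our proofs are known. Passing repeatedly to heavy subspaces is familiar from point--hyperplane incidence geometry~\cite{AS}. Triangular submatrices are a standard way to bound rank. Our use of common neighbours is an instance of dependent random choice~\cite{FS}. The fact that a dense family of sparse sets covers much of the universe goes back at least to the disjointness bound of Babai, Frankl and Simon~\cite{BFS}. Secondary tables for colliding keys are classical in hashing~\cite{BK}. The main new steps are a reduction, with no loss in $\rho$, to maps that are linear on each support, and an argument that combines two intersection sizes to obtain the sharp constant.

\subsection*{Potential applications}
Many retrieval systems encode queries and documents by two separate maps and score a pair by an inner product. Theorem~\ref{thm:all} bounds the dimension that any such system needs to reproduce real-weighted sparse scores exactly, with a given probability for each pair. The overflow scheme asymptotically halves the table size when exact distances are wanted and linearity is not required.

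\subsection*{Organization of the paper}
Section~\ref{sec:back} fixes notation and records the bounds for $\RCS$. Section~\ref{sec:ip} proves Theorems~\ref{thm:all} and~\ref{thm:ip}. Section~\ref{sec:dist} proves Theorem~\ref{thm:dist}, and Section~\ref{sec:conc} lists open questions.

\section{Background}\label{sec:back}
\begin{center}
\begin{tabular}{|c|l|}
\hline
\multicolumn{2}{|c|}{\bf Notations}\\ \hline
$d$, $N$ & dimension before and after compression\\ \hline
$\psi$ & bound on the number of non-zero entries\\ \hline
$\rho$, $K$ & success probability, and $\ln(1/\rho)$\\ \hline
$[n]$ & the set $\{1,\dots,n\}$\\ \hline
$\|u\|$, $u[i]$ & Euclidean norm and $i$-th coordinate of $u$\\ \hline
\end{tabular}
\end{center}

\subsection{Probability background}
We use the inequalities of Markov, Chebyshev, Jensen and Minkowski, the subadditivity of entropy, and the following form of the birthday calculation.

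\begin{fact}\label{fact:birthday}
Let a graph have at most $2\psi$ vertices and at most $m$ edges. Assign its vertices independently and uniformly to $N>2\psi$ buckets. With probability at least $\exp(-m/(N-2\psi))$, no edge lies inside a bucket.
\end{fact}
\begin{proof}
Assign the vertices in order. A vertex with $k$ earlier neighbours avoids their buckets with probability at least $1-k/N\ge\exp(-k/(N-2\psi))$.
\end{proof}

\subsection{Similarity measures and bucketing}
The scheme $\RCS$ of~\cite{KP} draws independent uniform buckets $b(i)\in[N]$ and signs $\sigma_i\in\{\pm1\}$. The $j$-th coordinate of the compression of $u$ is $\sum_{i:b(i)=j}\sigma_iu[i]$.

\begin{lem}\label{lem:rcs}
$\RCS$ has success probability at least $\rho$ for inner product when $N\ge2\psi+\psi^2/K$, and for distance when $N\ge2\psi+2\psi^2/K$.
\end{lem}
\begin{proof}
Let $S,T$ be the supports. The inner product is exact if no two distinct coordinates $i\in S$, $j\in T$ collide. There are at most $\psi^2$ such pairs. The distance is exact if no two coordinates of $S\cup T$ collide. There are at most $2\psi^2$ such pairs. Apply Fact~\ref{fact:birthday}.
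\end{proof}

\begin{lem}\label{lem:polar}
$\NIP\le\NE+2$.
\end{lem}
\begin{proof}
Given a distance scheme, append $\big((\|u\|^2-\|F(u)\|^2)/2,\ 1\big)$ to $F(u)$, and append $\big(1,\ (\|v\|^2-\|G(v)\|^2)/2\big)$ to $G(v)$. Whenever the distance is preserved, the extended vectors have inner product $\ip uv$.
\end{proof}

\section{A lower bound for inner product}\label{sec:ip}
Let $1\le q\le d/\psi$ be an integer, and label $q\psi$ of the coordinates by $[\psi]\times[q]$. A \emph{word} $x\in[q]^\psi$ stands for the support $\{(i,x_i):i\in[\psi]\}$. We call the indices $i\in[\psi]$ \emph{slots}.

\begin{definition}
A relation $\sim$ on words, not necessarily symmetric, is \emph{$N$-realizable} if there are vectors $a_{x,i},b_{y,j}\in\R^N$ such that, whenever $x\sim y$, for all slots $i,j$,
\[
\ip{a_{x,i}}{b_{y,j}}=\begin{cases}1&\text{if }(i,x_i)=(j,y_j),\\0&\text{otherwise.}\end{cases}
\]
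If $x\sim y$, we call $x$ a \emph{neighbour} of $y$.
\end{definition}

\paragraph{Some intuition.}
We first extract from any scheme a realizable relation of density $\rho$. We then choose words $y^1,y^2,\dots$ so that the first $k$ of them have about a $\rho^k$ fraction of all words as common neighbours. These neighbours cover at least about a $\rho^{k/\psi}$ fraction of the coordinates. Each covered coordinate of the next word should contribute a new linearly independent vector. This suggests $N\ge\sum_k\psi\rho^{k/\psi}\approx\psi^2/K$.

\begin{lem}\label{lem:linear}
Suppose that there is an inner product scheme of length $N$ and success probability $\rho$. Then for every distribution on pairs of words, there is an $N$-realizable relation with $\Pr[x\sim y]\ge\rho$.
\end{lem}
\begin{proof}
Let $0<\eta<1$ and $n=N+d$, and take a finite set $\Lambda\subset\R$ with $|\Lambda|>\eta^{-(n+1)}$. Let $V_x$ be the set of vectors with entries in $\Lambda$ on the support $x$ and zero elsewhere. Draw $(x,y)$ from the given distribution, and then draw $u\in V_x$ and $v\in V_y$ independently and uniformly. Fix an outcome of $F,G$ that succeeds on $(u,v)$ with probability at least $\rho$. Put
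\[
\hat F(u)=(F(u),u),\qquad \hat G(v)=(G(v),-v).
\]
These vectors lie in $\R^n$, and success means that they are orthogonal.

Call a non-empty set $P\subseteq V_x$ \emph{solid} if every linear functional vanishes on $\hat F(u)$ either for all $u\in P$ or for at most an $\eta$ fraction of them. If a set is not solid, restrict it to the zeros of a violating functional. This keeps more than an $\eta$ fraction of the set and lowers the dimension spanned by its image. Hence every non-empty set has a solid subset of relative size at least $\eta^n$. Remove such subsets from $V_x$ until less than an $\eta$ fraction is left over. Each resulting \emph{part} has size at least $\eta^{n+1}|V_x|$. Split each $V_y$ in the same way, using $\hat G$.

Parts have two properties. First, a part of $V_x$ spans all vectors supported on $x$. Indeed, a non-zero linear functional on that space vanishes on at most a $1/|\Lambda|$ fraction of $V_x$. The same holds for $V_y$.

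Second, for parts $P\subseteq V_x$ and $P'\subseteq V_y$, either all pairs in $P\times P'$ succeed or at most a $2\eta$ fraction do. To see this, suppose that $(u_0,v_0)$ fails. Then at least a $1-\eta$ fraction of the $u\in P$ fail with $v_0$. Each such $u$ fails with at least a $1-\eta$ fraction of $P'$.

Now choose independent uniform vectors $u_x\in V_x$ and $v_y\in V_y$ for all words. Let $P_x$ and $P'_y$ be the parts containing them, if any. Declare $x\sim y$ if both parts exist and all pairs in $P_x\times P'_y$ succeed. The pair $(u_x,v_y)$ succeeds without $x\sim y$ with probability at most $4\eta$: at most $2\eta$ from leftovers, and at most $2\eta$ from the second property. So some choice gives $\Pr[x\sim y]\ge\rho-4\eta$.

This relation is $N$-realizable. By the first property, the span of $\hat F(P_x)$ contains a vector $(a_{x,i},e_{(i,x_i)})$ for each slot $i$, where $e$ denotes a standard basis vector. Likewise, the span of $\hat G(P'_y)$ contains vectors $(b_{y,j},-e_{(j,y_j)})$. When $x\sim y$ the two spans are orthogonal, which is the required identity. Words without a part get zero vectors. Finally, there are only finitely many relations on words, so we may let $\eta\to0$.
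\end{proof}

Consider a sequence of words $y^1,\dots,y^t$. A slot $j$ of $y^k$ is \emph{exposed} if some common neighbour $x$ of $y^1,\dots,y^k$ has $x_j=y^k_j$. It is \emph{new} if $y^k_j\ne y^l_j$ for all $l<k$. The \emph{score} of the sequence is the number of pairs $(k,j)$ such that slot $j$ of $y^k$ is both exposed and new.

\begin{lem}\label{lem:score}
For an $N$-realizable relation, every sequence has score at most $N$.
\end{lem}
\begin{proof}
For each counted pair $(k,j)$, choose a word $x$ that exposes it, and take the row vector $a_{x,j}$ and the column vector $b_{y^k,j}$. For $l\le k$, the product of row $(k,j)$ and column $(l,i)$ is $1$ if $(i,y^l_i)=(j,y^k_j)$, and $0$ otherwise. Since the slot is new, it is $1$ exactly when $(l,i)=(k,j)$. Ordered by $k$, the matrix of products is triangular with unit diagonal. Its rank is at most $N$.
\end{proof}

\begin{thmone}
For all $1\le\psi\le d$ and $0<\rho<1$, we have $\NE+2\ge\NIP\ge\max\{\psi,\frac1{24}\min\{d,\psi^2/K\}\}$, and both $\NIP$ and $\NE$ are at most $\min\{d,2\psi+\lceil2\psi^2/K\rceil\}$.
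\end{thmone}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:rcs} and the identity map, and the first inequality is Lemma~\ref{lem:polar}. Let $N=\NIP$. Applying Lemma~\ref{lem:linear} to a point mass on $(x,x)$ gives $x\sim x$. The sequence consisting of $x$ alone has score $\psi$, so $N\ge\psi$.

Put $q=\lfloor\min\{\psi/(3K),d/\psi\}\rfloor$. We claim that
\begin{equation}\label{eq:crude}
N+\psi\ge\tfrac38\,q\psi .
\end{equation}
We may assume $q\ge1$. Apply Lemma~\ref{lem:linear} to independent uniform words $x,y$. Draw $t=2q$ independent uniform words $y^1,\dots,y^t$. By Jensen's inequality, the expected fraction of words that are common neighbours is at least $\rho^t$.

Let $U$ be the number of coordinates of $[\psi]\times[q]$ that occur in no $y^k$. If a coordinate occurs both in a common neighbour and in some $y^k$, its first occurrence counts towards the score. So the common neighbours use at most $N+U$ coordinates. By the AM--GM inequality there are at most $((N+U)/\psi)^\psi$ of them. Thus
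\[
\rho^t\le\E\Big[\Big(\frac{N+U}{q\psi}\Big)^\psi\Big].
\]
Any $k$ distinct coordinates are all missed with probability at most $e^{-2k}$. Expand $U^\psi$ as a sum over sequences of $\psi$ coordinates. Each entry either repeats an earlier one, in at most $\psi$ ways, or is one of at most $q\psi$ others. Hence $\E[U^\psi]\le(\psi+e^{-2}q\psi)^\psi$. Minkowski's inequality now gives
\[
e^{-2/3}\le\rho^{t/\psi}\le\frac{N+\psi}{q\psi}+e^{-2}.
\]
Since $e^{-2/3}-e^{-2}>3/8$, this proves~\eqref{eq:crude}. It follows that $3N\ge N+2\psi\ge\min\{\psi^2/(8K),3d/8\}$.
\end{proof}

\subsection{A tighter analysis for the leading constant}
To obtain the sharp constant we must count exposed slots step by step. Two demands conflict here. To expose slots of $y^k$, we need neighbours that share fresh coordinates with it. To retain many neighbours for later steps, we cannot keep prescribing their coordinates. A relation of density $\rho$ might serve the two demands on unrelated sets of words. We resolve this by trying many intersection sizes and finding two that work for the same words.

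\begin{definition}
A \emph{family} is a non-empty set $\X$ of words, together with a set of \emph{fixed} slots on which all its words agree. The other $n$ slots are \emph{free}, and the \emph{density} of $\X$ is $|\X|/q^n$.

In the \emph{planting experiment} $P_\ell$ on $\X$, we draw a uniform $x\in\X$ and uniformly random distinct free slots $j_1,\dots,j_\ell$. The word $y$ copies $x$ on these slots. All its other entries, including those in fixed slots, are independent and uniform.
\end{definition}

\begin{fact}\label{fact:fix}
Let $\X$ have density $\alpha$. Fix any given $\ell$ free slots to the values of a uniform $x\in\X$. The resulting subfamily has density less than $\beta\alpha$ with probability at most $\beta$.
\end{fact}
\begin{proof}
There are $q^\ell$ assignments. One that yields density $\alpha'$ has probability $\alpha'/(\alpha q^\ell)$.
\end{proof}

The next lemma says that a few planted slots cannot be detected from $y$. Nor can they be confined to a small set chosen after seeing $y$.

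\begin{lem}\label{lem:plant}
For all $0<\eps<1$ and $B>0$ there is $\gamma\in(0,1)$ with the following property. Let $M,\kappa$ be constants and $0\le c\le B$. Let $\X$ have $n$ free slots and density at least $e^{-cn}/n^\kappa$. Then for $0\le\ell\le\ell'\le M$:
\begin{itemize}
\item[(a)] The laws of $(j_1,\dots,j_\ell,y)$ under $P_\ell$ and $P_{\ell'}$ have total variation distance $o(1)$.
\item[(b)] If $C$ assigns to each word a set of at most $(e^{-c}-\eps)n$ slots, then
\[
P_\ell[\,j_1,\dots,j_\ell\in C(y)\,]\le(1-\gamma)^\ell+o(1).
\]
\end{itemize}
The $o(1)$ terms tend to zero as $n\to\infty$, at a rate depending only on $\eps,B,M,\kappa$.
\end{lem}
\begin{proof}
We first compare $P_1$ with $P_0$, under which $y$ is uniform. Put $\lambda_j(w)=q\Pr[x_j=w]$. Under $P_1$, the pair $(j_1,y)$ has density $\lambda_{j_1}(y_{j_1})$ with respect to the uniform distribution. So $y$ has density $D(y)=\frac1n\sum_j\lambda_j(y_j)$, where $j$ ranges over the free slots.

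Let $Z=\lambda_j(w)$ for a uniform free slot $j$ and a uniform $w\in[q]$. Then $\E Z=1$, and subadditivity of entropy gives
\[
\E[Z\ln Z]\le\tfrac1n\ln(q^n/|\X|)\le c',\qquad\text{where } c'=c+\kappa(\ln n)/n .
\]
As $z\ln z\ge-1$, we get $\E[Z\,\mathbf 1_{Z>\sqrt n}]\le(c'+1)/\ln\sqrt n=o(1)$. Under $P_0$ the terms of $D$ are independent. If those exceeding $\sqrt n$ are replaced by zero, their average has variance at most $n^{-1/2}$. Therefore
\begin{equation}\label{eq:tv}
\E_{P_0}|D-1|=o(1).
\end{equation}

For $0<\theta<1/e$, let $p=\Pr[Z\ge\theta]$ and $m=\E[Z\,\mathbf 1_{Z\ge\theta}]\in[1-\theta,1]$. Jensen's inequality gives $c'\ge m\ln(m/p)+\theta\ln\theta$, that is,
\[
p\ge m\exp\big(-(c'+\theta\ln(1/\theta))/m\big).
\]
We can thus choose $\theta=\theta(\eps,B)$ so that $p\ge e^{-c}-\eps/2$ for large $n$. By Chebyshev's inequality, with probability $1-o(1)$ a uniform $y$ has at least $(e^{-c}-3\eps/4)n$ free slots with $\lambda_j(y_j)\ge\theta$. At least $\eps n/4$ of them lie outside $C(y)$. In that case the slots of $C(y)$ contribute at most $D(y)-\gamma$ to $D(y)$, where $\gamma=\theta\eps/4$. Together with~\eqref{eq:tv}, this shows that for every set $A$ of words,
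\begin{equation}\label{eq:step}
P_1[\,y\in A,\ j_1\in C(y)\,]\le(1-\gamma)P_0[\,y\in A\,]+o(1).
\end{equation}

Now let $k<M$, and condition on $j_1,\dots,j_k$ and the values of $x$ there. By Fact~\ref{fact:fix}, with probability at least $1-1/n$ the resulting subfamily loses at most a factor $n$ in density. For large $n$ it then satisfies the hypothesis with $\kappa+2$ in place of $\kappa$. The experiments $P_k$ and $P_{k+1}$ become $P_0$ and $P_1$ on this subfamily, with $k$ entries of $y$ overwritten by constants. Summing~\eqref{eq:tv} over $\ell\le k<\ell'$ proves (a). Applying~\eqref{eq:step} with $A=\{y:j_1,\dots,j_k\in C(y)\}$ proves (b) by induction on $k$.
\end{proof}

\paragraph{Parameters.}
Fix $\rho$ and $0<\eps<\rho/4$, and put
\[
\rho'=\rho-3\eps,\quad K'=\ln(1/\rho')+\eps,\quad B=\ln(1/\eps),\quad \beta=\rho'\eps^2/6,\quad H=\lceil2/\eps\rceil .
\]
Take $\gamma=\gamma(\eps,B)$ from Lemma~\ref{lem:plant}. Choose a positive integer $r$, set $M=Hr$, and then choose a positive integer $L$, so that
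\begin{equation}\label{eq:par}
2(1-\gamma)^{\eps r}\le\frac{\beta\rho'}4,\qquad e^{-\eps L}\le\frac\beta2,\qquad \frac{BM}{LK'}\le\frac{\eps}{2M}.
\end{equation}
All of these are constants. Let $\psi\to\infty$ with $d/\psi^2\to\infty$, and put $q=\lfloor d/\psi\rfloor$, so that $\psi=o(q)$.

Call $r,2r,\dots,Hr$ the \emph{levels}. Our hard distribution draws a uniform level $\ell$ and runs $P_\ell$ on the family of all words. Fix an $\NIP$-realizable relation for this distribution, as in Lemma~\ref{lem:linear}. Let $\X_0$ consist of the words $x$ with $\Pr[x\sim y\mid x]\ge\rho-\eps$. It is a family with no fixed slots and density at least $\eps$.

\begin{lem}\label{lem:stage}
The following holds for all large $\psi$. Let $0\le c\le B$ and $t\le B\psi/K'$. Let $\X\subseteq\X_0$ be a family of common neighbours of $y^1,\dots,y^t$, with at most $\eps\psi/(2M)$ fixed slots and density $\alpha\ge\eps e^{-c(1-\eps)\psi}$. Then we can append $L$ words to the sequence so that
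\begin{itemize}
\item the score increases by at least $(e^{-c}-4\eps)L\psi$, and
\item some subfamily of $\X$, with at most $M$ further fixed slots and density at least $\alpha e^{-LK'}$, consists of common neighbours of the extended sequence.
\end{itemize}
\end{lem}
\begin{proof}
Every family in this proof has at least $(1-\eps)\psi$ free slots. So Lemma~\ref{lem:plant} applies, with $\kappa=2$, to each of them that has density at least $\beta\alpha/\psi$.

\medskip\noindent\textbf{Step 1: two levels.}
In the hard distribution, the planted slots avoid the fixed slots of $\X$ with probability at least $1-\eps/2$. Since $\X\subseteq\X_0$, the experiments on $\X$ satisfy $P_\ell[x\sim y]\ge\rho-3\eps/2$ on average over the levels.

Consider the words of $\X$ that agree with $y$ on $j_1,\dots,j_\ell$, and let $g_\ell$ be the fraction of them that are neighbours of $y$. This is a function of $(j_1,\dots,j_\ell,y)$. Under $P_\ell$, it is the conditional probability of $x\sim y$ given these data. Let $A_\ell$ be the event $g_\ell\ge\rho'$. The average of $P_\ell[A_\ell]$ is at least $3\eps/2$. By Lemma~\ref{lem:plant}(a), the average of $P_M[A_\ell]$ is at least $\eps$.

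Let $W$ count the levels for which $A_\ell$ occurs under $P_M$. Then $\E W\ge\eps H\ge2$, so $\E[W(W-1)]\ge\eps^2H^2/2$. Hence there are levels $\ell<\ell'$ with $P_M[A_\ell\cap A_{\ell'}]\ge\eps^2/2$. Using Lemma~\ref{lem:plant}(a) again,
\[
P_{\ell'}[A_\ell\text{ and }x\sim y]\ \ge\ \rho'\,P_{\ell'}[A_\ell\cap A_{\ell'}]\ \ge\ \rho'\eps^2/3=2\beta .
\]
Call $j_1,\dots,j_\ell$, together with the values of $x$ there, the \emph{core}. By Fact~\ref{fact:fix}, we can choose a core whose subfamily $\Y$ has density at least $\beta\alpha$, and given which the event on the left has probability at least $\beta$.

Given this core, $x$ is uniform in $\Y$. The word $y$ agrees with the core, copies $x$ on a random set $J$ of $\ell'-\ell\ge r$ free slots of $\Y$, and is uniform elsewhere. The event $A_\ell$ says that $y$ is \emph{popular}: at least a $\rho'$ fraction of $\Y$ are neighbours of $y$.

\medskip\noindent\textbf{Step 2: many common neighbours.}
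Draw $x\in\Y$ once. Given $x$, draw $L$ independent copies $(J_k,z^k)$ of the pair $(J,y)$ just described. The words $z^1,\dots,z^L$ are our candidates. By Jensen's inequality, with probability at least $\beta^L$ all of them are popular and have $x$ as a neighbour.

Given $x$ and this event, the $z^k$ are independent, identically distributed and popular. Let $f$ be the fraction of $\Y$ that are neighbours of all of them. By Jensen's inequality over $\Y$, the conditional expectation of $f$ is at least $(\rho')^L$. So $f\ge(\rho')^L/2$ with conditional probability at least $(\rho')^L/2$. Let $\mathcal E$ be the event that $x\sim z^k$ for all $k$ and $f\ge(\rho')^L/2$. We have shown that
\begin{equation}\label{eq:good}
\Pr[\mathcal E]\ge(\beta\rho')^L/2 .
\end{equation}

\medskip\noindent\textbf{Step 3: many exposed slots.}
We return to the distribution at the start of Step 2, with no conditioning on any event. Let $C_k$ be the set of exposed slots of $z^k$ in the extended sequence. It is a function of $z^1,\dots,z^k$. Call $k$ \emph{thin} if $J_k\subseteq C_k$ and $|C_k|\le(e^{-c}-2\eps)\psi$.

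Condition on the history $(J_l,z^l)_{l<k}$. Then $x$ is uniform in the subfamily of $\Y$ obtained by fixing the slots of $\bigcup_{l<k}J_l$. By Fact~\ref{fact:fix}, this subfamily has density at least $\beta\alpha/\psi$, except for histories of total probability at most $1/\psi$. The set $J_k$ avoids these slots with probability $1-o(1)$. When it does, $(J_k,z^k)$ comes from $P_{\ell'-\ell}$ on the subfamily, with the core written over the word.

A thin index can exist only if $e^{-c}>2\eps$, and then $(e^{-c}-2\eps)\psi\le(e^{-c}-\eps)n$ for every $n\ge(1-\eps)\psi$. Apply Lemma~\ref{lem:plant}(b) to the function that equals $C_k$ when $|C_k|\le(e^{-c}-2\eps)\psi$ and is empty otherwise. Outside the exceptional histories, $k$ is thin with conditional probability at most $(1-\gamma)^r+o(1)$. A union bound over sets of indices and~\eqref{eq:par} give
\begin{equation}\label{eq:thin}
\Pr[\text{at least $\eps L$ indices are thin}]\le2^L(1-\gamma)^{\eps rL}+o(1)\le(\beta\rho')^L/4+o(1).
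\end{equation}

All but at most $M$ entries of $z^k$ are uniform and independent of the earlier words. Each of them fails to be new with probability at most $(t+L)/q=o(1)$. By Markov's inequality, with probability $1-o(1)$ every $z^k$ has at most $\eps\psi$ slots that are not new.

\medskip\noindent\textbf{Step 4: choosing the words.}
The right side of~\eqref{eq:good} is a positive constant. By~\eqref{eq:thin}, some outcome in $\mathcal E$ therefore has fewer than $\eps L$ thin indices, and at most $\eps\psi$ slots that are not new in each $z^k$. Fix such an outcome.

The word $x$ is a neighbour of the whole extended sequence, so $J_k\subseteq C_k$ for every $k$. Hence each index that is not thin adds at least $(e^{-c}-3\eps)\psi$ to the score. The total increase is at least $(e^{-c}-4\eps)L\psi$. Finally, the common neighbours in $\Y$ form a family of density at least $\beta\alpha(\rho')^L/2\ge\alpha e^{-LK'}$, by~\eqref{eq:par}. Its only further fixed slots are those of the core.
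\end{proof}

\begin{thmtwo}
Fix $0<\rho<1$, and let $\psi\to\infty$ with $d/\psi^2\to\infty$. Then $\NIP=(1+o(1))\,\psi^2/K$, and $\RCS$ attains this bound.
\end{thmtwo}
\begin{proof}
The upper bound is Lemma~\ref{lem:rcs}. For the lower bound, put $h=LK'/((1-\eps)\psi)$. Start with $\X_0$ and the empty sequence. Apply Lemma~\ref{lem:stage} with $c=sh$, for $s=0,1,\dots,\lfloor B/h\rfloor$.

Before stage $s$, the sequence has length $sL\le B\psi/K'$. The family has density at least $\eps e^{-sLK'}=\eps e^{-c(1-\eps)\psi}$. It has at most $sM\le BM\psi/(LK')\le\eps\psi/(2M)$ fixed slots. So the hypotheses hold at every stage, and Lemma~\ref{lem:score} gives
\begin{align*}
\NIP&\ge L\psi\sum_{s=0}^{\lfloor B/h\rfloor}(e^{-sh}-4\eps)
\ \ge\ \frac{L\psi}{h}\big(1-e^{-B}-4\eps(B+h)\big)\\
&=(1-\eps)\big(1-\eps-4\eps\ln(1/\eps)-o(1)\big)\frac{\psi^2}{K'} .
\end{align*}
This holds for every small $\eps>0$, and $K'\to K$ as $\eps\to0$.
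\end{proof}

\section{A compression scheme for Euclidean distance}\label{sec:dist}
\begin{definition}[Overflow scheme]
Take a main table with $N_1$ cells and an overflow table with $\psi$ cells. Assign to each coordinate $i$ independent uniform cells $b(i)$ in the main table and $b'(i)$ in the overflow table. To compress a vector with support $S$, send $i\in S$ to $b(i)$ if no other coordinate of $S$ has the same main cell. Otherwise send it to $b'(i)$. Each cell stores the sum of the entries sent to it.
\end{definition}

\paragraph{Some intuition.}
A collision between two coordinates that belong only to the first vector is repaired by its encoder, and likewise for the second. A collision between two shared coordinates is repaired by both encoders in the same way. At most $\psi^2$ pairs remain dangerous.

\begin{lem}\label{lem:overflow}
For fixed $\rho$ and $\psi\to\infty$, the overflow scheme preserves distance and inner product together with probability at least $\rho$, at length $(1+o(1))\psi^2/K$.
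\end{lem}
\begin{proof}
Set $N_1=2\psi+\lceil\psi^2/(K-\psi^{-1/4})\rceil$. Let $S,T$ be the supports and $k=|S\cap T|$. Split $S\cup T$ into the classes $S\setminus T$, $T\setminus S$ and $S\cap T$. The number of pairs from different classes is at most $(\psi-k)^2+2k(\psi-k)\le\psi^2$. By Fact~\ref{fact:birthday}, with probability at least $\rho\exp(\psi^{-1/4})$ no such pair collides under $b$.

Let $Y$ be the set of coordinates of $S\cup T$ that collide with another one under $b$. Then $\E|Y|\le4\psi^2/N_1=O(1)$, so $|Y|\le\psi^{1/3}$ with probability $1-O(\psi^{-1/3})$. Hence $b'$ is injective on $Y$ with probability $1-O(\psi^{-1/3})$.

For large $\psi$, both events hold with probability at least $\rho$. When they do, the first encoder moves exactly $S\cap Y$ to the overflow table, and the second moves exactly $T\cap Y$. Both therefore use the same injection of $S\cup T$ into the cells. This preserves distance and inner product. No cell of either vector receives two entries, so the binary version in Remark~\ref{rem:binary} follows too.
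\end{proof}

\begin{lem}\label{lem:linlower}
Let $d\ge2\psi$. A distance scheme of length $N$ in which $F=G$ is linear satisfies
\[
\rho\,(1-2\psi^2/d)\le\exp\big(-\psi(2\psi-1)/N\big).
\]
\end{lem}
\begin{proof}
Put $k=2\psi$, and let $A$ be the random matrix of the scheme. Every $k$-sparse vector $w$ is a difference of two $\psi$-sparse vectors, so $\|Aw\|=\|w\|$ with probability at least $\rho$. Take $w$ to be Gaussian on a given set of $k$ coordinates. A non-zero quadratic form vanishes on a set of measure zero. So with probability at least $\rho$, the corresponding $k$ columns of $A$ are orthonormal.

Fix $A$ for which at least a $\rho$ fraction of all $k$-sets of columns are orthonormal. In particular $N\ge k$. Replace each column that is not a unit vector by an arbitrary unit vector. Draw $k$ columns independently and uniformly, and let $\Gamma$ be their Gram matrix. The indices are distinct with probability at least $1-2\psi^2/d$, and $\det\Gamma\ge0$ always. Thus $\E[\det\Gamma]\ge\rho(1-2\psi^2/d)$.

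Let $\mu_1,\dots,\mu_N\ge0$ be the eigenvalues of $\E[aa^{\mathsf T}]$ for a uniform column $a$. They sum to $1$. In an eigenbasis, expand $\det\Gamma$ by the Cauchy--Binet formula, and expand each squared minor over pairs of permutations. Terms with two different permutations have mean zero. By Maclaurin's inequality,
\[
\E[\det\Gamma]=k!\sum_{I\subseteq[N],\,|I|=k}\ \prod_{i\in I}\mu_i\ \le\ \frac{k!}{N^k}\binom Nk=\prod_{i=0}^{k-1}\Big(1-\frac iN\Big)\le e^{-k(k-1)/(2N)} .\qedhere
\]
\end{proof}

\begin{thmthree}
Fix $0<\rho<1$, and let $\psi\to\infty$ with $d/\psi^2\to\infty$. Then $\NL=(2+o(1))\psi^2/K$, attained by $\RCS$, and $\NE=(1+o(1))\psi^2/K$, attained by the overflow scheme.
\end{thmthree}
\begin{proof}
Lemmas~\ref{lem:rcs} and~\ref{lem:linlower} give the first statement. For the second, the upper bound is Lemma~\ref{lem:overflow}, and the lower bound follows from Lemma~\ref{lem:polar} and Theorem~\ref{thm:ip}.
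\end{proof}

\section{Conclusion and open questions}\label{sec:conc}
For exact preservation on sparse real vectors, the length of random bucketing is optimal up to a constant among all maps, whenever any compression is possible. For fixed success probability and $d\gg\psi^2$, the leading constant cannot be improved for inner product. For Euclidean distance it can be improved by a factor of exactly two.

Our proof uses a large set of possible entries in Lemma~\ref{lem:linear}, and exact zeros in Lemma~\ref{lem:score}. This leaves two questions about pairs of maps with unrestricted real outputs and constant success probability. Does the inner product still need $\Omega(\psi^2)$ coordinates when the inputs are binary? Does the constant of Theorem~\ref{thm:ip} survive when the inputs are unit vectors and an additive error $\psi^{-C}$ is allowed, for a large constant $C$?

\end{document}
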